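\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\Rlog}{\mathrm{Reg}_{\log}}
\newcommand{\RBr}{\mathrm{Reg}_{\mathrm{Br}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The minimax rate of calibrating idealized conformal p-values into probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds how accurately conformal p-values can be turned into
probabilities using the p-values of $k$ unlabelled objects. The p-values are
label-conditional and idealized (the training set is infinite), the conformity
measure is optimal, and the marginal probabilities of the $K\ge3$ labels are
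known. The minimax log-loss regret has exact order $(K/k)\ln(ek/K)$ for $k\ge K$
and $\ln(eK/k)$ for $k\le K$. For $k\ge K$, every method that calibrates the
labels separately and then normalizes has worst-case regret of order at least
$(K/k)^{2/3}$.
\end{abstract}

\section{Introduction}

Vovk, Petej, and Fedorova \cite{VPF} showed that, for an infinite training set,
an optimal label-conditional conformal predictor ranks the objects by the
conditional probability $Q(y\mid x)$ of each label $y$. This probability is
therefore an unknown isotonic (nondecreasing) function of the p-value. They
proposed to recover the function from unlabelled objects, by fitting Grenander's
estimator to the p-values of each label, taking reciprocals, and normalizing.
Their derivation is heuristic, and it leaves open how accurate a procedure of
this kind can be.

We answer this question in the idealized setting of that derivation. The
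conformal predictor is an optimal black box that outputs exact p-values. We know
the marginal probabilities of the $K$ labels, and we see the p-values of $k$
unlabelled calibration objects and of a test object. No smoothness or other
regularity is required of $Q$. For all $K\ge3$ and $k\ge1$, the smallest
achievable worst-case excess of the log loss over that of the true probabilities
is, to within absolute constant factors,
\begin{equation}\label{eq:rate}
  r(K,k):=
  \begin{cases}
    (K/k)\ln(ek/K) & \text{if } k\ge K,\\
    \ln(eK/k) & \text{if } k\le K.
  \end{cases}
\end{equation}
For the Brier loss the answer is $\min\{r(K,k),1\}$.

The upper bound (Theorem~\ref{thm:upper} in Sect.~\ref{sec:upper}) is much
smaller than the order $k^{-2/3}$ that one expects from estimating monotone
functions. The reason is the validity of conformal prediction. The p-value of
the true label is uniformly distributed, so the expected log loss of any system
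of calibration functions, before normalization, can be computed without data.
The calibration objects are needed only to stop the probabilities from adding up
to more than one. This constraint is free of noise, and in Sect.~\ref{sec:sums}
we show that it is learned quickly.

The matching lower bound is Theorem~\ref{thm:lower} in Sect.~\ref{sec:lower}.
It shows that the logarithm in \eqref{eq:rate} is unavoidable already for three
equiprobable labels. In Sect.~\ref{sec:separable} we prove that, for
$3\le K\le k$, no replacement for Grenander's estimator in the scheme of
\cite{VPF} can do better than $(K/k)^{2/3}$. Thus a small regret $\epsilon$
costs at least of the order of $K\epsilon^{-3/2}$ objects when the labels are
calibrated separately, and of the order of $K\epsilon^{-1}\ln(1/\epsilon)$ when
they are calibrated jointly. We do not study the additional error caused by a
finite training set.

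\subsection*{Comparisons with related work}

A concluding paragraph in the \LaTeX{} source of \cite{VPF}, switched off in the
compiled version, suspects that handling the classes separately is the main
weakness of the method. Theorems~\ref{thm:upper} and~\ref{thm:separable} confirm
this in the idealized setting.

The closest finite-sample guarantee that we know is due to Wadekar and Soloff
\cite{WS}. For one p-value per object and a known proportion of nulls, they
bound by $O(k^{-1/2})$ the Brier regret of Grenander calibration against the
best isotonic function, without assuming that the truth is isotonic. They also
use the fact that expectations under the null are known. For estimating a
bounded monotone density, the minimax $L_1$ error is of order $k^{-1/3}$
\cite{Birge}. We are not aware of earlier minimax results for calibrating
vectors of conformal p-values.

With labelled data, label-by-label isotonic calibration goes back to \cite{ZE},
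and joint versions are proposed in \cite{BBJ,AR}. The idea that a sum-to-one
constraint can undo unknown distortions without supervision appears in the
theory of post-nonlinear mixtures \cite{YFSH,LF}. It relies there on a
functional equation holding on an open part of a simplex. For general $Q$ the
constraint does not identify the calibration functions, and we have to combine
it with validity.

Our algorithm is a scenario program in the sense of \cite{CC}. The classical
bounds for such programs involve the number of variables, which here can exceed
the number of constraints. We use instead a leave-one-out argument with a
strictly convex penalty, in the tradition of \cite{BE}, together with an
eigenvalue estimate. The logarithm in our lower bound comes from the
coupon-collector effect known in the theory of proper learning \cite{AO,BHMZ}.
The work lies in making this effect apply to arbitrary calibrators.

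\section{Criteria of efficiency for calibrators}\label{sec:criteria}

Let $\mathbf X$ be a measurable space, $\mathbf Y:=\{1,\dots,K\}$, and
$(X,Y)\sim Q$, where $Q$ is a probability measure on $\mathbf X\times\mathbf Y$.
We write $q_y(x):=Q(y\mid x)$ and assume $\pi_y:=Q(Y=y)>0$ for all $y$. For a
fixed $Q$, an \emph{idealized conformity measure} is a measurable function
$A:\mathbf X\times\mathbf Y\to\mathbb R$. The \emph{idealized label-conditional
p-values} of an object $x$ are
\[
  p^y:=Q\bigl(A(X,y)<A(x,y)\mid Y=y\bigr)
      +\tau\,Q\bigl(A(X,y)=A(x,y)\mid Y=y\bigr),
\]
where $\tau$ is uniform on $[0,1]$ and is drawn afresh for each object. They are
\emph{valid}: if $(x,y')\sim Q$, then $p^y$ is uniform on $[0,1]$ given $y'=y$.

We call $A$ \emph{optimal} if, for all $x,x',y$,
\begin{equation}\label{eq:optimal}
  q_y(x)<q_y(x')\Longrightarrow A(x,y)<A(x',y).
\end{equation}
By Theorem~1 of \cite{VPF}, stated for finite spaces, this is equivalent to
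optimality under each of the four criteria considered there. The main example is
the \emph{conditional probability (CP) measure} $A(x,y):=q_y(x)$.

\begin{lemma}\label{lem:phi}
If $A$ is optimal, there are isotonic $\phi_y:[0,1]\to[0,1]$ such that
$q_y(x)=\phi_y(p^y)$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{eq:optimal}, $q_y(x)=\rho(A(x,y))$ for an isotonic $\rho$. Let
$F^{-1}$ be the quantile function of $A(X,y)$ given $Y=y$. Given the label $y$,
we have $p^y\in(0,1)$ and $A(x,y)=F^{-1}(p^y)$ almost surely. Hence the same
holds almost surely on $\{q_y>0\}$. On $\{q_y=0\}$ we have $p^y=0$, by
\eqref{eq:optimal}. Take $\phi_y:=\rho\circ F^{-1}$ on $(0,1)$, $\phi_y(0):=0$,
and $\phi_y(1):=1$.
\end{proof}

Let $(x_0,y_0),\dots,(x_k,y_k)$ be independent draws from $Q$, and let
$p_i\in[0,1]^K$ be the vector of p-values of $x_i$. A \emph{calibrator} is a
measurable function that maps $\pi$, the calibration p-values $p_1,\dots,p_k$,
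and the test p-values $p_0$ to a probability measure $P$ on $\mathbf Y$. Its
\emph{regrets}
\[
  \Rlog:=\Expect\sum_y q_y(x_0)\ln\frac{q_y(x_0)}{P(y)},
  \qquad
  \RBr:=\Expect\sum_y\bigl(P(y)-q_y(x_0)\bigr)^2
\]
are the amounts by which its expected log and Brier losses exceed those of the
true probabilities. Pinsker's inequality, together with
$\|d\|_2^2\le\|d\|_1^2/2$ for vectors $d$ with zero sum, gives
$\RBr\le\min\{\Rlog,2\}$. All constants in this paper, including those implicit
in $O(\cdot)$, are absolute.

\section{Joint calibration of p-values}\label{sec:upper}

For a system $\psi=(\psi_y)$ of isotonic functions $[0,1]\to[0,1]$, set
\[
  L(\psi):=\sum_y\pi_y\int_0^1\ln\psi_y(p)\,dp .
\]
By validity,
\begin{equation}\label{eq:known}
  \Expect\ln\psi_{y_0}(p_0^{y_0})=L(\psi).
\end{equation}
Algorithm~\ref{alg} maximizes this known function.

\begin{algorithm}[ht]
\caption{Joint calibrator}\label{alg}
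\begin{algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE label probabilities $\pi$, calibration p-values $p_1,\dots,p_k$,
  test p-values $p_0$
\ENSURE a probability measure $P$ on $\mathbf Y$
\STATE find isotonic $\hat\psi_y:[0,1]\to[0,1]$, $y\in\mathbf Y$,
  maximizing $L(\hat\psi)$
\STATE \qquad subject to $\sum_y\hat\psi_y(p_i^y)\le1$ for $i=1,\dots,k$
\STATE return $P(y):=\hat\psi_y(p_0^y)\big/\sum_{y'}\hat\psi_{y'}(p_0^{y'})$
\end{algorithmic}
\end{algorithm}

This is a convex program in at most $K(k+1)$ variables. Indeed, we can set
$\psi_y(0):=0$ and, for $p>0$, replace $\psi_y(p)$ by the value of $\psi_y$ at
the smallest element of $\{p_1^y,\dots,p_k^y,1\}$ that is at least $p$. This
preserves the constraints and does not decrease $L$. Among such step functions
the maximizer is unique and positive on $(0,1]$. In particular, the denominator
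in the last line is positive almost surely.

The analysis rests on the following fact, which involves no conformal
prediction and is proved in the next section.

\begin{proposition}\label{prop}
Let $p_0,\dots,p_k$ be independent random vectors with the same, arbitrary,
distribution on $[0,1]^K$. Let $\hat\psi_y:[0,1]\to[0,1]$ be isotonic functions
depending measurably on $p_1,\dots,p_k$ and satisfying
$\sum_y\hat\psi_y(p_i^y)\le1$ for $i=1,\dots,k$. Then
$\Expect\sum_y\hat\psi_y(p_0^y)\le2+38K/k$. If $k\ge K$, then
\[
  \Expect\sum_y\hat\psi_y(p_0^y)\le1+O\Bigl(\frac Kk\ln\frac{ek}K\Bigr).
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for all $K\ge2$, $k\ge1$, all $Q$, and all
optimal $A$, Algorithm~\ref{alg} satisfies $\RBr\le\Rlog\le C\,r(K,k)$.
\end{theorem}

\begin{proof}
The system $\phi$ of Lemma~\ref{lem:phi} satisfies the constraints almost
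surely, so $L(\hat\psi)\ge L(\phi)$. Applying \eqref{eq:known} conditionally on
$p_1,\dots,p_k$ and then Jensen's inequality, we get
\[
  \Rlog=L(\phi)-\Expect L(\hat\psi)+\Expect\ln\sum_y\hat\psi_y(p_0^y)
  \le\ln\Expect\sum_y\hat\psi_y(p_0^y).
\]
It remains to apply Proposition~\ref{prop}.
\end{proof}

\begin{remark}
If $A$ is not optimal, the same proof bounds the expected log loss of
Algorithm~\ref{alg} by $-L(\psi)+C\,r(K,k)$ for every isotonic system $\psi$
such that $\sum_y\psi_y(p^y)\le1$ almost surely.
\end{remark}

\section{Sums of isotonic functions bounded on a sample}\label{sec:sums}

This section proves Proposition~\ref{prop}.

\subsection*{Reduction to a linear problem}

Let $F_y^{-1}$ be the quantile function of $p_0^y$, with $F_y^{-1}(0):=0$. Using
extra randomness, write $p_i^y=F_y^{-1}(1-U_i^y)$, where each $U_i^y$ is uniform
on $[0,1]$ and the pairs $(p_i,U_i)$ are independent and identically
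distributed. Put $T_i^y:=\lceil kU_i^y\rceil$ and
\[
  h_y(t):=\hat\psi_y\bigl(F_y^{-1}(1-t/k)\bigr)\quad(0\le t\le k),
  \qquad h_y(k+1):=0.
\]
Then $h_y$ is nonincreasing and
$h_y(T_i^y)\le\hat\psi_y(p_i^y)\le h_y(T_i^y-1)$. Hence
$f(T):=\sum_yh_y(T^y)$ satisfies $f(T_i)\le1$ for $i\ge1$. Define the
deterministic functions $\bar h_y:=\Expect h_y$ and $\bar f:=\Expect f$. Since
$T_0^y$ is uniform on $\{1,\dots,k\}$ and independent of $h_y$,
\begin{equation}\label{eq:discrete}
  \Expect\sum_y\hat\psi_y(p_0^y)\le\Expect\bar f(T_0)+K/k .
\end{equation}

We first show that, for every fixed $D\subseteq\{1,\dots,k\}^K$,
\begin{equation}\label{eq:crude}
  \Expect\bigl[\bar f(T_0)1_D(T_0)\bigr]\le2\Prob(T_0\in D)+37K/k .
\end{equation}
Fix $y$, consider the nested sets $D_t:=\{T\in D\mid T^y\le t\}$, and let
\[
  \xi_y:=\max_{0\le t\le k}
  \bigl(k\Prob(T_0\in D_t)-2\,|\{i\ge1\mid T_i\in D_t\}|\bigr)\ge0 .
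\]
If $\xi_y>s>0$, then for some integer $j\ge0$ the smallest $D_t$ with
$k\Prob(T_0\in D_t)>2j+s$ contains at most $j$ of $T_1,\dots,T_k$. By the
Chernoff bound, this has probability at most $e^{-(2j+s)/8}$ for each $j$.
Summing over $j$ and integrating over $s$ gives
$\Expect\xi_y\le8/(1-e^{-1/4})<37$. Now $h_y(T^y)$ is a combination of the
indicators $1_{\{T^y\le t\}}$ with nonnegative coefficients of sum at most~$1$.
Therefore
\[
  k\Expect\bigl[\bar f(T_0)1_D(T_0)\bigr]
  \le\Expect\Bigl[2\sum_{i=1}^kf(T_i)1_D(T_i)+\sum_y\xi_y\Bigr],
\]
and \eqref{eq:crude} follows from $f(T_i)\le1$.

With $D$ the whole space, \eqref{eq:discrete} and \eqref{eq:crude} give the
first claim of the proposition. From now on $k\ge K$ and $J:=\ln(ek/K)$. The
same choice of $D$ shows that $m_y:=\sum_{t=1}^k\bar h_y(t)$ satisfy
$\sum_ym_y\le39k$. Next fix $D:=\{\bar f>4\}$. By \eqref{eq:crude} and Markov's
inequality,
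\begin{equation}\label{eq:bad}
  \Expect\bigl[\bar f(T_0)1_D(T_0)\bigr]\le74K/k .
\end{equation}

Let $\omega_{y,t}:=\bar h_y(t)^{1/2}$. The vectors below are indexed by the
pairs $(y,t)$ with $1\le t\le k$ and $\omega_{y,t}>0$; for the other pairs,
$h_y(t)=0$ almost surely. Products, ratios, and roots of vectors are taken
coordinatewise, a dot denotes the scalar product, and $|u|$ is the sum of the
coordinates of $u\ge0$. Set
\[
  a(T)_{y,t}:=\omega_{y,t}1_{\{T^y\le t\}}1_{\{T\notin D\}},
  \qquad
  \hat u_{y,t}:=\frac{h_y(t)-h_y(t+1)}{\omega_{y,t}},
\]
$a_i:=a(T_i)$, and $b:=\Expect a_0$. The coordinates of $a_i$ and $b$ lie in
$[0,1]$, and $a(T)\cdot\hat u=f(T)1_{\{T\notin D\}}$. So $a_i\cdot\hat u\le1$
for $i\ge1$. By \eqref{eq:discrete} and \eqref{eq:bad}, it suffices to prove
\begin{equation}\label{eq:goal}
  \Expect b\cdot\hat u\le1+O(KJ/k).
\end{equation}

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

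\begin{lemma}\label{lem:singular}
Let $w>0$ be a vector and $W:=|w|$. If the matrix $V$ has $n$ rows, each of the
form $a(T)\sqrt w$, then $\sigma_j(V)^2\le18nW/j^2$ for all $j$.
\end{lemma}

\begin{proof}
For $T\notin D$ we have $\sum_y\omega_{y,T^y}^2=\bar f(T)\le4$, and
$\omega_{y,t}$ is nonincreasing in $t$. So each row has squared norm at most
$4W$, which settles $j=1$.

For $j\ge2$, let $\nu:=\lfloor j/2\rfloor$ and $W_y(t):=\sum_{s\ge t}w_{y,s}$.
In the indicator $1_{\{T^y\le t\}}$, replace $T^y$ by the largest $s\le k+1$
with $\lfloor\nu W_y(s)/W\rfloor=\lfloor\nu W_y(T^y)/W\rfloor$. This removes
coordinates of total $w$-weight less than $W/\nu$ for each label, so it changes
each row by a vector of squared norm at most $4W/\nu$. The part of a modified
row belonging to label $y$ has at most $\lfloor\nu W_y(1)/W\rfloor$ possible
nonzero values. Hence the modified matrix has rank at most $\nu$, and
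\[
  (j-\nu)\,\sigma_j(V)^2\le\sum_{i>\nu}\sigma_i(V)^2\le4nW/\nu .
\]
Finally, $\nu(j-\nu)\ge2j^2/9$.
\end{proof}

\subsection*{Leaving out one constraint}

For $u\ge0$ and $\eta>0$, define
\begin{align*}
  R(u)&:=K+J|u|+\sum_{y,t}\bigl(u_{y,t}\ln(t^2u_{y,t})-u_{y,t}+t^{-2}\bigr),\\
  \Psi_\eta(u)&:=b\cdot u-1-\eta R(u).
\end{align*}
Every term of the sum is nonnegative, so $R(u)\ge K+J|u|$.

Fix $m\le k$. Let $u$ maximize $\Psi_\eta$ over nonnegative vectors subject to
$a_i\cdot u\le1$ for $i=1,\dots,m$, and let $u^i$ be the maximizer when the
$i$th constraint is dropped. The maximizers exist and are unique, since $R$ is
strictly convex and superlinear. Their coordinates are positive, since $s\ln s$
has slope $-\infty$ at $0$. Put
\[
  v_i:=a_i\cdot u^i-1,\qquad
  \delta_i:=\sqrt{u^i}-\sqrt u,\qquad
  d_i:=\|\delta_i\|_2^2 .
\]
The first-order optimality condition at $u^i$ and the inequality
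$s\ln(s/s')-s+s'\ge(\sqrt s-\sqrt{s'})^2$ give
\begin{equation}\label{eq:gap}
  \Psi_\eta(u^i)-\Psi_\eta(u)\ge\eta d_i .
\end{equation}

\begin{lemma}\label{lem:loo}
With $C_0:=642$, we have
$\sum_{i=1}^mv_i\le C_0\bigl(K+J|u|+\sum_{i=1}^md_i\bigr)$.
\end{lemma}

\begin{proof}
If $v_i>0$, then $u^i\ne u$, and so $\Psi_\eta(u^i)>\Psi_\eta(u)$. Moreover,
$a_i\cdot u=1$, as otherwise a small step from $u$ towards $u^i$ would be
feasible and would increase $\Psi_\eta$.

Let $G$ be a set of $n\ge1$ indices with $v_i>0$. Put $v:=\min_{i\in G}v_i$ and
$W:=|u|+\sum_{i\in G}d_i$. We claim that
\begin{equation}\label{eq:claim}
  v\le320\,W/n .
\end{equation}

Consider the matrix $H_{ji}:=a_j\cdot(u^i-u)/v_i$, $i,j\in G$. Its diagonal
entries are $1$ and its other entries are nonpositive, so $I-H$ is a nonnegative
matrix. Suppose its spectral radius is at least $1$. The Perron--Frobenius
theorem then gives a nonzero $\zeta\ge0$ with $H\zeta\le0$. The convex
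combination of the $u^i$, $i\in G$, with weights proportional to $\zeta_i/v_i$
satisfies the constraints in $G$ because $H\zeta\le0$. It satisfies the other
constraints because each $u^i$ does. By concavity it has a larger value of
$\Psi_\eta$ than $u$, which is impossible. Therefore the eigenvalues $\lambda_j$
of $H$ satisfy $|\lambda_j|\le2$. As their sum is $n$,
\[
  \sum_j|\lambda_j|^{1/2}\ge n/\sqrt2 .
\]

Now let $w:=u+\sum_{i\in G}\delta_i^2$, so that $|w|=W$. Write $H=VZ$, where $V$
has rows $a_j\sqrt w$ and $Z$ has columns $(u^i-u)/(v_i\sqrt w)$. We have
$u^i-u=\delta_i(2\sqrt u+\delta_i)$ and
$(2\sqrt u+\delta_i)^2\le5(u+\delta_i^2)\le5w$. So the squared Frobenius norm of
$Z$ is at most $5\sum_{i\in G}d_i/v^2\le5W/v^2$, and
$\sigma_j(Z)^2\le5W/(jv^2)$. The inequalities of Weyl and Horn
(\cite{HJ}, Sect.~3.3) state that
$\sum_j|\lambda_j(VZ)|^s\le\sum_j(\sigma_j(V)\sigma_j(Z))^s$ for all $s>0$. With
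$s=1/2$ and Lemma~\ref{lem:singular}, they give
\[
  \frac n{\sqrt2}
  \le\Bigl(\frac{10W\sqrt n}v\Bigr)^{1/2}\sum_{j=1}^nj^{-3/4}
  \le4\Bigl(\frac{10Wn}v\Bigr)^{1/2},
\]
which is \eqref{eq:claim}.

Renumber the indices so that $v_1\ge v_2\ge\cdots$. For $j\le K$, the inequality
$u^j\le2u+2\delta_j^2$ gives $v_j\le1+2d_j$. For $j>K$ with $v_j>0$, apply
\eqref{eq:claim} to $G=\{i\mid j/2<i\le j\}$ to obtain
\[
  v_j\le\frac{640}j\Bigl(|u|+\sum_{j/2<i\le j}d_i\Bigr).
\]
Sum these bounds, using $\sum_{K<j\le k}1/j\le J$ and $\sum_{i\le j<2i}1/j\le1$.
\end{proof}

\subsection*{End of the proof}

Let $\Phi_m(\eta)$ be the expected maximum of $\Psi_\eta$ under the first $m$
constraints. It is finite, since the $a_i$ take finitely many values. With
$B:=12C_0$, we show by induction that
\begin{equation}\label{eq:induction}
  \Phi_m(B/m)\le0,\qquad m=1,\dots,k .
\end{equation}
Put $\eta:=B/m$. If $m\le BJ$, then $\eta R(u)\ge|u|\ge b\cdot u$ for all
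$u\ge0$, and \eqref{eq:induction} holds.

Let $m>BJ$. Put $\rho:=\Expect R(u^i)$, which does not depend on $i$, and
$\Delta:=\Phi_{m-1}(\eta)-\Phi_m(\eta)$. By \eqref{eq:gap},
$\Expect d_i\le\Delta/\eta$. Since $|u|\le2|u^i|+2d_i$ and $J\le m$, we have
$\Expect(K+J|u|)\le2\rho+2m\Delta/\eta$. Since $a_i$ has mean $b$ and is
independent of $u^i$, we have $\Expect v_i=\Phi_{m-1}(\eta)+\eta\rho$. So
Lemma~\ref{lem:loo} yields
\[
  \Phi_{m-1}(\eta)+\eta\rho
  \le\frac{C_0}m\Bigl(2\rho+\frac{3m\Delta}\eta\Bigr)
  =\frac{\eta\rho}6+\frac{m\Delta}4,
\]
and therefore
\[
  \Phi_m(\eta)\le\Bigl(1-\frac4m\Bigr)\Phi_{m-1}(\eta)-\frac{3\eta\rho}m .
\]
Evaluating $\Psi_{B/(m-1)}$ at $u^m$ and using the inductive assumption, we get
\[
  \Phi_{m-1}(\eta)\le\Phi_{m-1}\Bigl(\frac B{m-1}\Bigr)+\frac{\eta\rho}{m-1}
  \le\frac{\eta\rho}{m-1}.
\]
The last two displays prove \eqref{eq:induction}.

As $\hat u$ satisfies all $k$ constraints, \eqref{eq:induction} gives
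$\Expect b\cdot\hat u\le1+(B/k)\Expect R(\hat u)$. To bound the last
expectation, compare sums with integrals of decreasing functions:
\[
  \sum_t\Expect\hat u_{y,t}\le\int_0^1\frac{ds}{\sqrt s}=2,
  \qquad
  \sum_t\Expect\hat u_{y,t}\ln\frac1{\bar h_y(t)}
  \le\int_0^1\frac{\ln(1/s)}{\sqrt s}\,ds=4 .
\]
From $\hat u_{y,t}\le1/\omega_{y,t}$ and $t\,\bar h_y(t)\le m_y$ we get
\[
  \ln(t^2\hat u_{y,t})\le2\ln(1+m_y)+\tfrac52\ln\bigl(1/\bar h_y(t)\bigr).
\]
Hence, by $\sum_ym_y\le39k$ and the concavity of the logarithm,
\[
  \Expect R(\hat u)\le K+2KJ+\sum_y\bigl(4\ln(1+m_y)+12\bigr)\le31KJ .
\]
This proves \eqref{eq:goal} and Proposition~\ref{prop}.\qed

\section{A lower bound for all calibrators}\label{sec:lower}

The examples in this section have the following form, which we call a \emph{cell
model}. Each label has an ordered finite list of \emph{cells}. Each cell $c$ has
a \emph{value} $\phi(c)\in(0,1]$, and the values are nondecreasing along each
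list. An \emph{edge} is a set of cells of distinct labels. The edges have
\emph{masses} $\mu_e\ge0$, and
\[
  \sum_{c\in e}\phi(c)=1\quad\text{whenever }\mu_e>0 .
\]
The \emph{weight} of a cell is $\ell(c):=\phi(c)\sum_{e\ni c}\mu_e$. We require
the weights of each label to sum to $1/K$; the masses then sum to $1$.

For each label, split $(0,1]$ into consecutive intervals $I_c$ of lengths
$K\ell(c)$. To generate $x\in[0,1]^K$, choose an edge $e$ with probability
$\mu_e$. For $c\in e$, draw the coordinate of the label of $c$ uniformly from
$I_c$, independently, and set the other coordinates to $0$. Thus $x$ is uniform
on the \emph{box} of $e$, and distinct edges have disjoint boxes. Let
$q_y(x):=\phi(c)$ if $x^y$ lies in the interval of the cell $c$ of label $y$,
and $q_y(x):=0$ if $x^y=0$.

Then $\pi_y=1/K$, and $x^y$ is uniform given the label $y$. So the conformity
measure $A(x,y):=x^y$ is optimal, and the vector of p-values of $x$ is $x$
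itself.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for all $K\ge3$, $k\ge1$, and every
calibrator,
\[
  \sup\Rlog\ge c_0\,r(K,k),\qquad \sup\RBr\ge c_0\min\{r(K,k),1\}.
\]
The suprema are over all $Q$ with equiprobable labels and all optimal $A$.
\end{theorem}

\begin{proof}
The main case is that of $k/K$ exceeding a large constant. Set
\[
  N:=\lfloor(k/K)^{1/18}\rfloor,\quad
  \varepsilon:=\frac{\ln N}{4k},\quad
  z:=N^{-8},\quad
  w:=N^2\varepsilon,\quad
  M:=\frac{N\varepsilon}z=N^9\varepsilon .
\]
We build a cell model out of many \emph{gadgets}. A gadget consists of $N$
\emph{ladders}, one of which, number $\theta$, is \emph{active}; the others are
\emph{at rest}. Activating a ladder changes the probabilities by $z$ on a set of
mass about $M$. We arrange that its only noticeable trace in the data is the
absence of one edge of mass $\varepsilon$.

\medskip\noindent\emph{Ladders.}
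Form $\lfloor K/3\rfloor$ disjoint triples of labels. Each triple, whose labels
we call $1,2,3$, carries gadgets $g=1,\dots,\lfloor N^7/1000\rfloor$. For gadget
$g$ put
\[
  s:=10Nzg\le0.01,\qquad
  (\alpha,\beta,\gamma):=(0.3+s,\;0.4-2s,\;0.3+s).
\]
Ladder $i\in\{1,\dots,N\}$ has cells $a_{i,1},\dots,a_{i,N}$ of label~1, cells
$b_{i,1},\dots,b_{i,N}$ of label~2, and cells $c_i^-,c_i^+$ of label~3. Let
$h_{i,j}$ be $0$ for $i<\theta$, $j$ for $i=\theta$, and $N$ for $i>\theta$. The
values are
\begin{gather*}
  \phi(a_{i,j}):=\alpha+2zh_{i,j},\qquad
  \phi(c_i^\pm):=\gamma+iz\pm z1_{\{i=\theta\}},\\
  \phi(b_{i,j}):=1-\phi(a_{i,j})-\phi(c_i^-).
\end{gather*}
List the $a$-cells in lexicographic order, the $b$-cells in the reverse of that
order, and the $c$-cells as $c_1^-,c_1^+,c_2^-,c_2^+,\dots$. For every $\theta$
the values are nondecreasing along these lists. They lie in
$[\alpha,\alpha+2Nz]$, $[\beta-3Nz,\beta]$, and $[\gamma,\gamma+2Nz]$,
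respectively. The edges of ladder $i$ are as follows.
\begin{center}
\begin{tabular}{ll|c|c}
\hline
\multicolumn{2}{c|}{edge} & mass at rest & mass when active\\
\hline\hline
straight & $\{a_{i,j},b_{i,j},c_i^-\}$, $j\le N$ & $w$ & $w+\varepsilon$\\
slanted & $\{a_{i,j},b_{i,j+1},c_i^+\}$, $j<N$ & $w+\varepsilon$ & $w$\\
closing & $\{a_{i,N},b_{i,1},c_i^+\}$ & $\varepsilon$ & $0$
\end{tabular}
\end{center}
The values sum to $1$ on all these edges except the active closing edge, which
has mass $0$. Each $a$-cell and each $b$-cell belongs to one straight edge and
one other edge. So the total mass through it does not depend on $\theta$, and it
is at most $3w$.

\medskip\noindent\emph{Heavy edges.}
Next we make the weights of the $c$-cells independent of $\theta$. Activation
changes the value of $c_i^\pm$ from $t:=\gamma+iz$ to $t':=t\pm z$. It changes
the mass of the ladder edges through $c_i^\pm$ from some $m\le2N^3\varepsilon$
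to $m\mp N\varepsilon$. Give $c_i^\pm$ a \emph{partner} cell of label~1 with
value $1-\phi(c_i^\pm)$, and list the partners in the order opposite to that of
the $c$-cells. Join $c_i^\pm$ and its partner by a two-cell \emph{heavy edge}
of mass
\[
  (1-t')(t'M-m)\ \text{ at rest},\qquad (1-t)(t'M-m)\ \text{ when active}.
\]
The weight of the partner is $(1-t)(1-t')(t'M-m)$ in both states. On activation
the weight of $c_i^\pm$ changes by
\[
  (t'-t)m\mp t'N\varepsilon+(t'-t)(t'M-m)=\pm t'(zM-N\varepsilon)=0 .
\]
For large $N$, both masses lie in $[M/10,M]$. They differ by at most
$N\varepsilon$.

\medskip\noindent\emph{Assembling the model.}
The weights of the $a$-cells and $b$-cells still depend slightly on $\theta$.
For each of the two labels, the sum of the absolute differences from their
weights at $\theta=1$ is at most
\[
  \delta:=N^2\cdot3w\cdot3Nz=9N^{-3}\varepsilon .
\]
Let $\Delta_1(\theta),\Delta_2(\theta)$ be the corresponding sums of signed
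differences. Add three cells, of labels $1,2,3$, with weights
\[
  M(\alpha+3Nz)-\Delta_1(\theta),\qquad
  M(\beta+Nz)-\Delta_2(\theta),\qquad
  M(\gamma-4Nz).
\]
They form one \emph{balancing edge}, whose mass $M+O(\delta)$ is the sum of the
three weights. Their values are the weights divided by this mass, and so are
within $O(\delta/M)=o(z)$ of $\alpha+3Nz$, $\beta+Nz$, and $\gamma-4Nz$. Place
them just after the $a$-cells, just after the $b$-cells, and just before the
$c$-cells.

The gadget now consists of four blocks of consecutive cells, with values less
than $5Nz$ away from $\alpha$, $\beta$, $\gamma$, and $1-\gamma$. The total
weight of each block is independent of $\theta$. Different blocks of the same
label have disjoint ranges of values, so they can be listed in one fixed order.
The gadgets of a triple have total mass
$O(N^7\cdot NM)=O(N^{17}\ln N/k)$, which is less than $1/K$ for large $N$. Bring
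the total weight of each of the $K$ labels up to $1/K$ by a last cell of
value~$1$ that forms an edge by itself.

This defines a cell model for every choice of the parameters $\theta$ of all
gadgets. Each gadget occupies its own fixed region of $[0,1]^K$, on which the
distribution depends only on its own parameter. The boxes of the heavy edges are
fixed. The endpoints of all intervals in a gadget are within $K\delta$ of their
positions at $\theta=1$.

\medskip\noindent\emph{The active ladder cannot be found.}
Draw the parameters independently and uniformly, and fix a gadget. We show that,
for large $N$, every guess $\hat\theta$ based on $p_1,\dots,p_k$ is wrong with
probability at least $1/2$.

Replace $k$ by a Poisson number of objects with mean $2k$. This number is at
least $k$ with probability $1-o(1)$, so it suffices to show that the chance of
success in the new experiment is $o(1)$. The objects outside the gadget are now
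independent of $\theta$ and of the objects inside it. The latter form a Poisson
process.

We modify this process in two steps. First, move all boxes to their positions at
$\theta=1$ and give the balancing edge mass $M$. Moving $I_c$ changes the
uniform distribution on it by $O(\delta/\ell(c))$ in total variation, and
$\mu_e\le4\ell(c)$ for $c\in e$. There are $O(N^2)$ edges. So the $L_1$ change
in the intensity, which bounds the change in the law of the process in total
variation, is $O(kN^2\delta)=O(\ln N/N)$.

Second, give the straight, slanted, and heavy edges of the active ladder their
masses at rest. The Kullback--Leibler divergence between Poisson laws with means
$\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. So the
divergence caused by this step is at most
\[
  2k\Bigl(2N\frac{\varepsilon^2}w+2\frac{(N\varepsilon)^2}{M/10}\Bigr)
  =O(\ln N/N).
\]
Thus the two steps change the chance of success by $o(1)$.

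In the modified experiment, the only effect of $\theta$ is to empty the box of
the $\theta$th closing edge. Each other closing box is empty with probability
$e^{-2k\varepsilon}=N^{-1/2}$, independently. The posterior distribution of
$\theta$ is uniform on the ladders with empty closing boxes. Hence the chance of
success is at most $\Expect(1+S)^{-1}\le N^{-1/2}$, where $S$ is binomial with
parameters $N-1$ and $N^{-1/2}$.

\medskip\noindent\emph{The regret.}
Given a calibrator and $p_1,\dots,p_k$, let $e_i$ be the average of
$P(3)-\gamma-iz$ as $p_0$ ranges over the box of the heavy edge of $c_i^+$. For
the true probabilities this average is $z1_{\{i=\theta\}}$. Let $\hat\theta$
maximize $e_i$. If $\hat\theta\ne\theta$, then
$e_{\hat\theta}^2+(e_\theta-z)^2\ge z^2/2$. By Jensen's inequality, the gadget
then contributes at least $Mz^2/20$ to the Brier regret. Averaged over the
parameters, the Brier regret is therefore at least
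\[
  \Bigl\lfloor\frac K3\Bigr\rfloor
  \Bigl\lfloor\frac{N^7}{1000}\Bigr\rfloor\frac{Mz^2}{40}.
\]
Since $Mz^2=N^{-7}\varepsilon$, this is of order $K\varepsilon$, that is, of
order $r(K,k)$. Both claims of the theorem follow for $k\ge\Lambda K$, where
$\Lambda$ is a large integer constant.

\medskip\noindent\emph{Few calibration objects.}
A calibrator may ignore some of its objects, so the minimax regret is
nonincreasing in $k$. Both suprema are thus bounded below by a positive constant
for $k\le\Lambda K$. It remains to treat the log loss when $K/k$ is large.

Let $n:=\lfloor K/(4k)\rfloor$, and form as many disjoint groups of $2n$ labels
as possible. They cover at least half of the labels. Every label has a single
cell, and the cell of an uncovered label has value $1$ and is an edge by itself.
In each group, independently, choose $n$ labels at random and give them value
$1/2$. Give the other $n$ labels value $1/(2n)$. Each chosen label forms an edge
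of mass $2/K$ together with all unchosen labels of its group. All weights are
$1/K$, so this is a cell model.

A group has mass at most $1/(2k)$. So, with probability at least $1/4$, the test
object falls in a group that contains no calibration object. On this event,
given all p-values, each of the $n+1$ labels with $p_0^y>0$ is equally likely to
be the chosen one. The test label is then uniform on these $n+1$ labels, and the
conditional expected log loss is at least $\ln(n+1)$. The true probabilities
have expected log loss $\ln(2\sqrt n)$. The average regret is therefore at least
$\frac18\ln(n/4)$, which is of order $\ln(eK/k)$.
\end{proof}

\begin{remark}
These examples have a continuous object space and use the freedom of an optimal
conformity measure to break ties in $q_y$. We do not know whether the factor
$\ln(ek/K)$ is needed for the CP measure itself, or for $K=2$.
\end{remark}

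\section{A lower bound for label-by-label calibrators}\label{sec:separable}

Call a calibrator \emph{separable} if $P(y)=P'(y)/\sum_{y'}P'(y')$, where
$P'(y)\ge0$ is a function only of $y$, $\pi$, and $p_0^y,p_1^y,\dots,p_k^y$, and
the denominator is almost surely positive. Algorithm~1 of \cite{VPF}, applied to
idealized p-values, has this form for both choices of the normalizing constant
suggested there, provided its output is defined.

\begin{theorem}\label{thm:separable}
There is a constant $c_1>0$ such that, for $3\le K\le k$, every separable
calibrator has $\Rlog\ge\RBr\ge c_1(K/k)^{2/3}$ for the CP measure and some $Q$
with equiprobable labels.
\end{theorem}

\begin{proof}
Let $m:=\lceil(k/K)^{1/3}\rceil$ and $g_0(s):=9/8-s/4$. For
$\xi\in\{-1,1\}^m$, define
\[
  g_\xi(s):=g_0(s)+\frac{\xi_j}{32m}\sin(2\pi ms),
  \qquad \frac{j-1}m\le s\le\frac jm .
\]
These are strictly decreasing densities on $[0,1]$ with values in $[7/8,9/8]$.

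Form $\lfloor K/3\rfloor$ disjoint triples of labels, each with its own
independent uniformly random $\xi$. An object belongs to a given triple, whose
labels we call $1,2,3$, with probability $3/K$. It then has independent
coordinates $x^1\sim g_\xi$ and $x^2\sim g_0$, and
\[
  q_1:=\frac1{3g_\xi(x^1)},\qquad q_2:=\frac1{3g_0(x^2)},\qquad
  q_3:=1-q_1-q_2>0 .
\]
Each remaining label is carried with certainty by one further object of
probability $1/K$. All labels have probability $1/K$. For $y=1,2$, the
coordinate $x^y$ is uniform given the label $y$, and $q_y$ is strictly
increasing in it. So $p^y=x^y$ for objects of the triple, and $p^y=0$ for the
other objects.

Fix a triple and condition on the test object belonging to it. Let $\hat g$ be
$g_0(p_0^2)P'(2)/P'(1)$ truncated to $[7/8,9/8]$, with $\hat g:=1$ if $P'(1)=0$.
We have $g_\xi(p_0^1)=g_0(p_0^2)q_2/q_1$ and $q_1\ge8/27$, and normalization
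does not affect ratios. Hence
\begin{equation}\label{eq:ratio}
  |\hat g-g_\xi(p_0^1)|=O\bigl(\|P-q(x_0)\|_2\bigr).
\end{equation}
Indeed, the ratio is a Lipschitz function of $P$ when
$\|P-q(x_0)\|_2\le0.1$, and the left-hand side never exceeds $1/4$.

Given the p-values of label~1, those of label~2 have a distribution that depends
neither on $\xi$ nor on the value of $p_0^1$. So $\hat g$, as a function of
$p_0^1$, is a randomized estimator of $g_\xi$ from $p_1^1,\dots,p_k^1$. Each of
these is drawn from $g_\xi$ with probability $3/K$ and equals $0$ otherwise.

We finish by Assouad's argument (see \cite{Tsybakov}, Chap.~2). Changing one
sign $\xi_j$ changes the law of this sample by a Kullback--Leibler divergence of
at most
\[
  k\cdot\frac3K\cdot\frac87\cdot\frac1{(16m)^2}\cdot\frac1{2m}<0.01 .
\]
By Pinsker's inequality, every guess of $\xi_j$ is wrong with probability at
least $1/4$. Guess the sign whose density is closer to $\hat g$ in $L_2$ on the
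$j$th interval. A wrong guess means that the integral of $(\hat g-g_\xi)^2$ over
that interval is at least $1/(2048m^3)$. Therefore
$\Expect\int_0^1(\hat g-g_\xi)^2g_\xi$ is at least of order $m^{-2}$. The
triples have total probability at least $1/2$, so by \eqref{eq:ratio} the
average Brier regret is also at least of order $m^{-2}$, that is, of order
$(K/k)^{2/3}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR}
A.~Arad and S.~Rosset.
Improving multi-class calibration through normalization-aware isotonic
techniques. ICML, 2025. arXiv:2512.09054.

\bibitem{AO}
P.~Auer and R.~Ortner.
A new PAC bound for intersection-closed concept classes.
\emph{Machine Learning}, 66:151--163, 2007.

\bibitem{BBJ}
E.~Berta, F.~Bach, and M.~I. Jordan.
Classifier calibration with ROC-regularized isotonic regression.
arXiv:2311.12436, 2023.

\bibitem{Birge}
L.~Birg\'e.
Estimating a density under order restrictions: nonasymptotic minimax risk.
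\emph{Annals of Statistics}, 15:995--1012, 1987.

\bibitem{BE}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{BHMZ}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

\bibitem{CC}
G.~Calafiore and M.~C. Campi.
Uncertain convex programs: randomized solutions and confidence levels.
\emph{Mathematical Programming}, 102:25--46, 2005.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem{LF}
Q.~Lyu and X.~Fu.
Identifiability-guaranteed simplex-structured post-nonlinear mixture learning
via autoencoder. arXiv:2106.09070, 2021.

\bibitem{Tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VPF}
V.~Vovk, I.~Petej, and V.~Fedorova.
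From conformal to probabilistic prediction. arXiv:1406.5600, 2014.

\bibitem{WS}
A.~S. Wadekar and J.~A. Soloff.
Calibration without labels in multiple testing. arXiv:2606.19737, 2026.

\bibitem{YFSH}
B.~Yang, X.~Fu, N.~D. Sidiropoulos, and K.~Huang.
Learning nonlinear mixtures: identifiability and algorithm.
arXiv:1901.01568, 2019.

\bibitem{ZE}
B.~Zadrozny and C.~Elkan.
Transforming classifier scores into accurate multiclass probability estimates.
KDD, 2002.

\end{thebibliography}
\end{document}
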